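\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\e{\mathrm{e}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]

\title{Sharp threshold for recovering the period of a locally stationary and periodic AR(1)--process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $N$ values of $X_t=f_t(t/N)X_{t-1}+\xi_t$, where $f_{t+T}\equiv f_t$ for an unknown period $T\le Q$. The functions $f_t$ are bounded by some $\alpha<1$ and lie in a known Sobolev ball of order $\rho>1$. The noise is i.i.d.\ and centred, with finite variance and finite Fisher information. For $Q\to\infty$ and $Q=o(\sqrt N)$ we find, with its exact constant, the smallest seasonal amplitude on an interior time window at which $T$ can be recovered. It is the larger of a noise term of order $(Q\log Q/N^2)^{\rho/(4\rho+1)}$ and an aliasing term of order $(Q^2/N)^\rho$, below which the period is not identifiable. The estimator attaining this threshold uses nothing about the law of the noise except a lower bound on the product of its variance and its Fisher information.
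\end{abstract}

\section{Introduction}
Local stationarity \cite{dah} describes dynamics which change slowly, and periodic correlation \cite{hm} describes dynamics which change with the season. Bardet and Doukhan \cite{bd} brought the two together in the model
\begin{equation}\label{model}
X_t=a_tX_{t-1}+\xi_t,\qquad a_t=f_t\Big(\frac tN\Big),\qquad f_{t+T}\equiv f_t,\qquad 1\le t\le N .
\end{equation}
They proved central limit theorems for kernel estimators of the functions $f_s$ under low order moment conditions, down to a finite variance. These estimators pool the dates which are congruent modulo $T$, so $T$ has to be known. For an unknown period, a remark of \cite{bd} suggests minimising a sum of squared residuals over the candidates $1,\ldots,Q$, and gives no guarantee for this rule.

Period estimation is well understood when the periodic pattern does not change in time: see \cite{hrr} for regression, \cite{hk} for diffusions and \cite{shg} for cross-validation of an integer period. Vogt and Linton \cite{vl} estimate an integer period consistently when a smooth trend is added to a fixed pattern. In \eqref{model} the pattern itself drifts, and a slow drift can imitate a change of period. For modulated oscillations this ambiguity is discussed by Chen, Cheng and Wu \cite{ccw}, who prove identifiability up to a model bias. We know of no earlier minimax result on the recovery of $T$ in \eqref{model}.

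We determine how strong the seasonality must be for $T$ to be recovered. Let the $f_s$ be contractive and lie in a known Sobolev ball of order $\rho>1$ and radius $L$. Measure the seasonality by the $\mathbb L^2$ distance, on an interval $U\subset(0,1)$, to the families whose period is a proper divisor of $T$. Let $J<\infty$ be the product of the variance and the Fisher information of the i.i.d.\ noise. If $Q\to\infty$ and $Q=o(\sqrt N)$, the threshold is
\[
\max\Bigg\{\bigg(\frac{2(4\rho+1)^{1+\frac1{2\rho}}}{\pi(2\rho+1)}\cdot\frac{L^{1/\rho}\,|U|\,Q\log Q}{J^2N^2}\bigg)^{\frac{\rho}{4\rho+1}},\ \ L\Big(\frac{Q^2}{\pi N}\Big)^{\rho}\Bigg\}.
\]
Uniformly consistent recovery is possible at any fixed multiple $\lambda>1$ of this value, and impossible at any multiple $\lambda<1$. No moment beyond the second is used in either direction.

The first term has the form found in Gaussian white noise when Ermakov's detection boundary \cite{erm,is} is combined with a choice among many channels \cite{il,ist}. The extremal weight and the random sign prior used below come from that theory. Here the data are dependent, may have heavy tails, and carry a nuisance coefficient of order one. The channels also overlap, because fractions with denominators at most $Q$ can be about $Q^{-2}$ apart. This overlap produces the second term, which has no counterpart for a fixed pattern. The two obstructions do not reinforce each other: the threshold is their maximum even when they have the same order.

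The paper is organised as follows. Section \ref{results} contains the assumptions and the results, Section \ref{estim} describes the estimator, and Section \ref{proofs} is devoted to the proofs.

\section{Exact recovery of the period of a periodic tvAR(1) process}\label{results}
\subsection{Definitions and identifiability of the period}
Write $\e(x)=e^{2i\pi x}$, $\widehat f(x)=\int f(u)\e(-ux)\,du$, $\langle x\rangle=(1+4\pi^2x^2)^{1/2}$ and $\|f\|_\rho^2=\int\langle x\rangle^{2\rho}|\widehat f(x)|^2dx$. We fix $\rho>1$, $L>0$, $\alpha\in(0,1)$ and a compact interval $U\subset(0,1)$ of length $|U|>0$. The process \eqref{model} starts from $X_0=0$.

\medskip
\noindent{\bf Assumption (S$(\rho)$):} The continuous functions $f_s:\R\to\R$, $s\in\Z$, satisfy:
\begin{enumerate}
\item (Periodicity) $f_{s+T}=f_s$ for all $s$.
\item (Contractivity) $|f_s(u)|\le\alpha$ for all $s$ and $u$.
\item (Regularity) $\|f_s\|_\rho\le L$ for all $s$.
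\end{enumerate}

\noindent{\bf Assumption (N):} The $\xi_t$ are i.i.d.\ and centred, with variance $\sigma^2<\infty$, and their law has no atom.

\medskip
The Fisher information of the noise is $I=\sup(\E\psi'(\xi_1))^2/\E\psi^2(\xi_1)$, where the supremum runs over the compactly supported $\mathcal C^1$ functions with $\E\psi^2(\xi_1)>0$. It is finite if and only if $\xi_1$ has an absolutely continuous density $g$ with $\int g'^2/g<\infty$, and it then equals this integral \cite[Chapter 4]{hub}. We set $J=\sigma^2I\in[1,\infty]$.

\begin{Def}
The seasonal amplitude $\Delta(T,f)$ of a $T$-periodic family $f=(f_s)$ is given by
\[
\Delta(T,f)^2=\min_{d\mid T,\ d<T}\ \ \inf_{h:\ h_{s+d}\equiv h_s}\ \frac1T\sum_{s=1}^T\int_U\big(f_s(u)-h_s(u)\big)^2du ,
\]
with $\Delta(1,f)=\infty$. We denote by $\Theta(Q,\Delta)$ the set of pairs $(T,f)$ satisfying Assumption {\rm(S$(\rho)$)}, $T\le Q$ and $\Delta(T,f)\ge\Delta$. This set is called identifiable if any two of its elements with the same coefficients $a_1,\ldots,a_N$ have the same period.
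\end{Def}

Introduce the harmonics $c_j=T^{-1}\sum_{s=1}^Tf_s\,\e(-js/T)$, $j\in\Z$. Every proper divisor of $T$ divides $T/p$ for some prime $p$, so Parseval's identity gives
\begin{equation}\label{harm}
\Delta(T,f)^2=\min_{p\mid T,\ p\text{ prime}}\ \sum_{1\le j\le T,\ p\nmid j}\ \int_U|c_j|^2,\qquad\qquad\sum_{j=1}^T\|c_j\|_\rho^2\le L^2 .
\end{equation}
Unless stated otherwise, the bound $Q=Q_N$ satisfies
\begin{equation}\label{growth}
Q\to\infty\qquad\text{and}\qquad Q^2/N\to0 .
\end{equation}
Our first result does not involve the noise. Set
\[
\delta^{\rm alias}_N=L\Big(\frac{Q^2}{\pi N}\Big)^\rho .
\]

\begin{prop}\label{ident}
\begin{enumerate}
\item Under \eqref{growth} and for $N$ large enough, $\Theta(Q,\lambda\delta_N^{\rm alias})$ is identifiable if $\lambda>1$, and is not identifiable if $0<\lambda<1$.
\item If instead $Q\ge c\sqrt N$ for some $c>0$, there is $\Delta_0>0$ such that $\Theta(Q,\Delta_0)$ is not identifiable for $N$ large enough.
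\end{enumerate}
\end{prop}

\begin{Rem}
For constant functions $f_s$, the theorem of Fine and Wilf \cite{fw} identifies the minimal period as soon as $N\ge2Q$. Under local stationarity the record must be long compared with the product of two competing periods, rather than with their sum.
\end{Rem}

\subsection{The sharp threshold}
For $0<J<\infty$, define
\[
\delta^{\rm noise}_N(J)=\bigg(\frac{2(4\rho+1)^{1+\frac1{2\rho}}}{\pi(2\rho+1)}\cdot\frac{L^{1/\rho}\,|U|\,Q\log Q}{J^2N^2}\bigg)^{\frac{\rho}{4\rho+1}},\qquad
\delta_N(J)=\max\big(\delta_N^{\rm noise}(J),\delta_N^{\rm alias}\big).
\]

\begin{theo}\label{upper}
Let $\rho>1$, $\lambda>1$ and $0<J_0<\infty$, and assume \eqref{growth}. The estimator $\widehat T$ of Section \ref{estim} depends only on the data and on $(Q,\rho,L,U,\lambda,J_0)$. For every noise satisfying Assumption {\rm(N)} with $J\ge J_0$,
\[
\sup_{(T,f)\in\Theta(Q,\lambda\delta_N(J_0))}\P_{T,f}\big(\widehat T\ne T\big)\ \underset{N\to\infty}{\longrightarrow}\ 0 .
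\]
\end{theo}

Taking $J_0=J$ cannot be improved upon, even if the law of the noise is known.

\begin{theo}\label{lower}
Let $\rho>1$ and $0<\lambda<1$, and assume \eqref{growth}. For every noise satisfying Assumption {\rm(N)} with $J<\infty$,
\[
\liminf_{N\to\infty}\ \inf_{\widetilde T}\ \sup_{(T,f)\in\Theta(Q,\lambda\delta_N(J))}\P_{T,f}\big(\widetilde T\ne T\big)\ \ge\ \frac12 ,
\]
where the infimum runs over all estimators. The limit equals $1$ if $\delta_N^{\rm noise}(J)\ge\delta_N^{\rm alias}$ for all large $N$.
\end{theo}

\begin{Rem}
The two terms cross at $Q\asymp(N^{4\rho-1}\log N)^{1/(8\rho+1)}$. Beyond this point the law of the noise has no effect on the threshold. Moreover $\delta_N(J)$ is negligible with respect to the estimation rate $(Q/N)^{\rho/(2\rho+1)}$ indicated in \cite{bd} exactly when $Q=o(N^{2\rho/(4\rho+1)})$. In that range the period is recovered from seasonal effects much smaller than this rate.
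\end{Rem}

\begin{Rem}
The choice $J_0=1$ is valid for every noise satisfying Assumption {\rm(N)}, and it is sharp for Gaussian noise. The Student law $t(3)$ has $J=2$. It makes the kernel estimator less accurate in the simulations of \cite{bd}, but it lowers the noise term of the threshold.
\end{Rem}

\begin{Rem}
If $(T,f)$ is fixed with $\Delta(T,f)>0$, then $\P(\widehat T=T)\to1$ under Assumptions {\rm(S$(\rho)$)} and {\rm(N)}. Any limit theorem in distribution which holds for a known period then also holds with $\widehat T$ in place of $T$. We do not treat $\rho\le1$, adaptation to $(\rho,L)$, or seasonality visible only at the ends of the record.
\end{Rem}

\section{Construction of the estimator}\label{estim}
The Fourier transform of a sequence $(a_t)$ of the form \eqref{model} is concentrated near the fractions $j/T$. We estimate its energy near all fractions with denominator at most $Q$, and then compare the candidate periods. The estimator is designed for the asymptotic result, and we make no claim about small samples.

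\subsection{Spectral energies}
Write $\delta=\delta_N(J_0)$ and define $k\to\infty$, $x_0$, $\theta$ and $\gamma$ by
\begin{equation}\label{scale}
(2\pi k)^{2\rho}=(4\rho+1)\frac{L^2}{\delta^2},\qquad x_0^{2\rho}=\frac1{4\rho+1},\qquad\theta=1-x_0^{2\rho},\qquad\gamma=\frac{\lambda^2-1}2 .
\end{equation}
Let $\eta>0$ be small enough, depending only on $(\lambda,\rho)$, and put $K=1/\eta$ and $B=K^{2\rho+1}$. Choose a $\mathcal C^\infty$ taper $0\le\chi\le1$, equal to $1$ on $U$ and supported in a compact interval $U'\subset(0,1)$ with $|U'|\le(1+\eta)|U|$. On $\R/\Z$ consider the measure
\[
\mu(d\nu)=\frac1{N\delta^2}\Big|\sum_t\chi\Big(\frac tN\Big)a_t\,\e(-t\nu)\Big|^2d\nu,\qquad\mu(\Phi)=\int\Phi\,d\mu .
\]
For $\tau\le Q$ and a prime $p\mid\tau$, set
\[
x_\tau(\nu)=\frac Nk\dist\Big(\nu,\frac1\tau\Z\Big),\qquad x_{\tau,p}(\nu)=\frac Nk\dist\Big(\nu,\frac1\tau\Z\setminus\frac p\tau\Z\Big).
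\]
Let $w_0(x)=(1-|x|^{2\rho})_+$ be Ermakov's weight. Choose even non-negative $\mathcal C^\infty$ functions $w,W,z$ such that
\[
w_0-\eta\le w\le w_0,\qquad(|x|\wedge K)^{2\rho}-\eta\le W(x)\le(|x|\wedge K)^{2\rho},\qquad\mathbf 1_{[-K,K]}\le z\le\mathbf 1_{[-2K,2K]},
\]
with $W=0$ on $[-\eta,\eta]$ and $W$ constant on $[K,\infty)$. Our test functions are
\[
\Phi_{\tau,p}=w(x_{\tau,p}),\qquad\Psi_{\tau,\tau'}=W(x_\tau)\,z(x_{\tau'}) .
\]
A large value of $\mu(\Phi_{\tau,p})$ indicates that the factor $p$ of $\tau$ is needed. A large value of $\mu(\Psi_{\tau,\tau'})$ indicates that a representation with period $\tau$ would be too rough.

\subsection{Estimation of the energies}
\paragraph{A pilot which does not use the period.} Fix an integer $r>\rho$ and a number $\vartheta$ with $\rho/(2\rho-1)<\vartheta<1$. Set
\[
D=\lceil Nk^{-\vartheta}\rceil,\qquad M=\lfloor D/Q\rfloor,\qquad\eps=\max\big((D/N)^{\rho-1/2},\,M^{-1/2}\log^3N\big),\qquad n_0=\big\lfloor\tfrac12N\min U'\big\rfloor .
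\]
Let $\mathsf S$ be the backward shift. We say that a sequence $y\in[-1,1]^N$ is of type $\tau$ if
\[
\big|(1-\mathsf S^{j})^ry_t\big|\le C_1|j/N|^{\rho-1/2}\qquad\text{for all }j\in\tau\Z,
\]
whenever the left side is defined. Here $C_1^2=L^2\int|\e(x)-1|^{2r}|2\pi x|^{-2\rho}dx$. By Fourier inversion and the Cauchy--Schwarz inequality, $(a_t)$ is of type $T$.

Let $\omega_t=\mathbf 1\{|X_{t-1}|>1/\log N\}$. Let $V_t$ be $X_t/X_{t-1}$ clipped to $[-\sqrt M,\sqrt M]$ if $\omega_t=1$, and $V_t=0$ otherwise. For $n_0\le n\le N$, let $\bar a^{(n)}$ be a sequence of some type $\tau\le Q$ such that
\begin{equation}\label{fit}
\Big|\frac1M\sum_{t\in A}\big(V_t-\omega_t\bar a^{(n)}_t\big)\Big|\le\eps\quad\text{for every $M$-term arithmetic progression }A\subset[1,n].
\end{equation}
For each $\tau$ this is a system of linear inequalities. We take the smallest feasible $\tau$ and the solution of least Euclidean norm, or $0$ if there is none. Finally put
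\[
\widetilde a_t=\bar a_t^{(t-2D)},\qquad\widetilde\xi_t=X_t-\widetilde a_tX_{t-1},\qquad t\ge n_0+2D .
\]
The delay $2D$ exceeds the effective range of the quadratic forms below. It will allow us to treat the error of the pilot as predictable.

\paragraph{Scores.} Enumerate the pairs $(\psi,\varphi)$ from a countable subset of $\mathcal C^\infty_c(\R)$ which is dense in $\mathcal C^1_c(\R)$ for the $\mathcal C^1$ norm. Consider
\begin{equation}\label{score}
\big(\E\psi'(\xi_1)\big)^2\big(\E\xi_1\varphi(\xi_1)\big)^2-\frac{J_0}{1+\eta}\Var\psi(\xi_1)\Var\varphi(\xi_1).
\end{equation}
Estimate each moment by its empirical version on the residuals $X_t-\bar a_t^{(n_0)}X_{t-1}$, $t\le n_0$. Among the first $N$ pairs, select the first one for which the estimate of \eqref{score} exceeds $\sqrt\eps$. For this pair, let $\widetilde\psi$ and $\widetilde\varphi$ be the empirical versions of
\[
\psi_0=\frac{\psi-\E\psi(\xi_1)}{\E\psi'(\xi_1)},\qquad\varphi_0=\frac{\varphi-\E\varphi(\xi_1)}{\E\xi_1\varphi(\xi_1)} .
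\]
If no pair is selected, set $\widetilde\psi=\widetilde\varphi=0$.

\paragraph{Quadratic forms.} Put $R_t=\widetilde\psi(\widetilde\xi_t)\,\widetilde\varphi(\widetilde\xi_{t-1})$ and $Y_t=\widetilde a_t+R_t$. This is a one-step correction, as in adaptive estimation for stationary models \cite{kre}. The previous residual serves as instrument, so that the leading part of the noise in $Y_t$ does not depend on the coefficients. With $m=\lceil\log^2N\rceil$ and for an even function $\Phi$, define
\[
H_{st}=\chi\Big(\frac sN\Big)\chi\Big(\frac tN\Big)\int_0^1\Phi(\nu)\,\e((t-s)\nu)\,d\nu,\qquad
\widehat\mu(\Phi)=\frac1{N\delta^2}\Big(\sum_{s,t}H_{st}Y_sY_t-\sum_{|s-t|<m}H_{st}R_sR_t\Big).
\]
The second sum is a diagonal correction of the kind used for quadratic functionals \cite{br}.

\subsection{Selection of the period}
Let $\widehat{\mathcal S}$ be the set of $\tau\le Q$ such that
\[
\widehat\mu(\Phi_{\tau,p})\ge\theta+\gamma\ \text{ for every prime }p\mid\tau,\qquad\text{and}\qquad\widehat\mu(\Psi_{\tau,\tau'})\le2B\ \text{ for every }\tau'\le Q .
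\]
Then $\widehat T$ is the smallest minimiser over $\tau\in\widehat{\mathcal S}$ of
\begin{equation}\label{crit}
\max_{\tau'\in\widehat{\mathcal S}}\ \widehat\mu(\Psi_{\tau,\tau'}),
\end{equation}
with $\widehat T=1$ if $\widehat{\mathcal S}$ is empty.

\section{Proofs}\label{proofs}
The constants $c,C>0$ may depend on all the fixed quantities, including $\eta$ and the law of the noise. All bounds, $o(1)$ terms and convergences of probabilities are uniform in $(T,f)$, and $N$ is assumed large. We write $\F_t=\sigma(\xi_1,\ldots,\xi_t)$.

By \eqref{scale}, the inequalities $\delta\ge\delta_N^{\rm noise}(J_0)$ and $\delta\ge\delta_N^{\rm alias}$ are respectively equivalent to
\begin{align}
\frac{2\rho+1}{4\rho+1}\cdot\frac{\delta^4}k&\ge\frac{4|U|\,Q\log Q}{J_0^2N^2},\label{R1}\\
\frac N{kQ^2}&\ge2x_0 .\label{R2}
\end{align}
Since $\delta\asymp k^{-\rho}$, they imply $Qk^{4\rho+1}\le CN^2$ and $Q^2k\le CN$. Raise these bounds to the powers $\frac{2\rho+1}{8\rho+1}$ and $\frac{3\rho}{8\rho+1}$ and multiply them. This gives $Qk^{1+\rho}\le CN^{(7\rho+2)/(8\rho+1)}$, where the exponent is less than $1$ because $\rho>1$. With $\varkappa=Qk/N$, we obtain
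\begin{equation}\label{orders}
\varkappa\le\delta N^{-c},\qquad\sqrt{N\varkappa}\le CN\delta^2,\qquad N\delta^2\ge N^c,\qquad M\ge\frac1{2\varkappa},\qquad\eps^2=o(\delta).
\end{equation}
The last relation uses $\vartheta(2\rho-1)>\rho$. We also record that
\begin{equation}\label{w0}
\int w_0=\frac{4\rho}{2\rho+1},\qquad\int|x|^{2\rho}w_0=x_0^{2\rho}\int w_0,\qquad\int w_0^2=\theta\int w_0 .
\end{equation}

The first three lemmas are deterministic. They use \eqref{R2} and $k\to\infty$, but not \eqref{R1}.

\begin{lem}\label{spec}
For $(T,f)\in\Theta(Q,\lambda\delta)$ and every prime $p\mid T$,
\[
\int_{\{x_T\ge\eta\}}(x_T\wedge K)^{2\rho}d\mu\le x_0^{2\rho}+o(1),\qquad\mu\{x_{T,p}=x_T\}\ge\lambda^2-o(1).
\]
The first bound also holds for $T=1$, and it implies $\mu\{x_T>K\}\le K^{-2\rho}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{spec}]
Since $a_t=\sum_{j=1}^Tc_j(t/N)\e(jt/T)$, Poisson's formula gives, for almost every $\nu$,
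\[
\sum_t\chi(t/N)a_t\,\e(-t\nu)=N\sum_{j\in\Z}\widehat{\chi c_j}\big(N(\nu-j/T)\big).
\]
Let $\mu_0$ be defined as $\mu$, keeping only the term for which $j/T$ is nearest to $\nu$. Over the other indices, $\sum|N(\nu-j/T)|^{-2\rho}\le C(T/N)^{2\rho}$. By the Cauchy--Schwarz inequality, the squared $\mathbb L^2$ norm of the sum of the other terms, divided by $N\delta^2$, is at most
\[
C\delta^{-2}(T/N)^{2\rho}\sum_{j=1}^T\|\chi c_j\|_\rho^2\le CQ^{-2\rho}=o(1).
\]
By Minkowski's inequality it suffices to prove both bounds for $\mu_0$.

We have $|\langle x\rangle^\rho-\langle y\rangle^\rho|\le C\langle x-y\rangle^{\rho+1}\langle y\rangle^\rho/\langle x\rangle$. Insert this in $\widehat{\chi h}=\widehat\chi*\widehat h$, and use $|\chi|\le1$ for the main term and Young's inequality for the remainder. For any $h$ we get
\[
\Big(\int_{|x|\ge\eta k}\langle x\rangle^{2\rho}|\widehat{\chi h}(x)|^2dx\Big)^{1/2}\le(1+C/k)\,\|h\|_\rho .
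\]
With \eqref{harm}, this yields $\int_{\{x_T\ge\eta\}}x_T^{2\rho}d\mu_0\le(1+o(1))L^2\delta^{-2}(2\pi k)^{-2\rho}=x_0^{2\rho}+o(1)$. Finally, since $\chi=1$ on $U$,
\[
\mu_0\{x_{T,p}=x_T\}=\delta^{-2}\sum_{1\le j\le T,\ p\nmid j}\int_{|x|\le N/(2T)}|\widehat{\chi c_j}|^2\ \ge\ \delta^{-2}\Delta(T,f)^2-CQ^{-2\rho}.\qedhere
\]
\end{proof}

\begin{lem}\label{sep}
Let $(T,f)\in\Theta(Q,\lambda\delta)$ and $\tau\le Q$. Then:
\begin{enumerate}
\item $\mu(\Phi_{T,p})\ge\theta+3\gamma/2$ for every prime $p\mid T$;
\item $\mu(\Psi_{T,\tau})\le x_0^{2\rho}+o(1)$;
\item $\mu(\Psi_{\tau,T})\ge\lambda^2x_0^{2\rho}$ if $\tau$ is not a multiple of $T$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{sep}]
For $x\ge0$ we have $w(x)\ge1-2\eta-(x\wedge K)^{2\rho}\mathbf 1\{x\ge\eta\}$. Integrating over $\{x_{T,p}=x_T\}$ and using Lemma \ref{spec},
\[
\mu(\Phi_{T,p})\ge(1-2\eta)\lambda^2-x_0^{2\rho}-o(1)=\theta+2\gamma-2\eta\lambda^2-o(1).
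\]
This proves item 1. Item 2 follows from $\Psi_{T,\tau}\le W(x_T)$ and $\mu(W(x_T))\le x_0^{2\rho}+o(1)$.

For item 3, choose a prime $p\mid T$ such that $\gcd(T,\tau)$ divides $T/p$. A fraction $j/T$ with $p\nmid j$ is then not in $\frac1\tau\Z$, so its distance to this set is at least $Q^{-2}$. By \eqref{R2}, $x_\tau+x_{T,p}\ge2x_0$ everywhere. On $A=\{x_{T,p}=x_T\le K\}$, convexity gives $W(x_\tau)+W(x_T)\ge2x_0^{2\rho}-2\eta$. Hence
\[
\mu(\Psi_{\tau,T})\ge\int_AW(x_\tau)\,d\mu\ge2(x_0^{2\rho}-\eta)(\lambda^2-K^{-2\rho})-x_0^{2\rho}-o(1).
\]
Apart from the $o(1)$ term, the right side tends to $(2\lambda^2-1)x_0^{2\rho}>\lambda^2x_0^{2\rho}$ as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ident}]
Let $\lambda>1$ and use Lemma \ref{sep} with $\delta=\delta_N^{\rm alias}$. Suppose that two elements with periods $T'<T$ have the same coefficients, and thus the same $\mu$. Then $\mu(\Psi_{T',T})\ge\lambda^2x_0^{2\rho}$ by item 3, and $\mu(\Psi_{T',T})\le x_0^{2\rho}+o(1)$ by item 2, a contradiction.

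For the negative statements, take $h\in\mathcal C^\infty$ supported in $U$ with $\int h^2=2$, an integer $q\ge4$ and $A>0$. With $y=N/(2q(q-1))$, set
\[
f_s(u)=Ah(u)\cos2\pi\Big(\frac sq+yu\Big),\qquad f^*_s(u)=Ah(u)\cos2\pi\Big(\frac s{q-1}-yu\Big).
\]
These families have periods $q$ and $q-1$, and $f_t(t/N)=f_t^*(t/N)$ for all $t$. Their only harmonics are $j=\pm1$, so both have amplitude $A$ by \eqref{harm}. If $q=Q$ and \eqref{growth} holds, then $y\to\infty$ and all the norms $\|f_s\|_\rho$, $\|f_s^*\|_\rho$ equal $(1+o(1))A(\pi N/Q^2)^\rho$. We may therefore take $A=\lambda\delta_N^{\rm alias}$ when $\lambda<1$. If $q=\lfloor c\sqrt N\rfloor$, then $y$ is bounded and we may take a small constant $A=\Delta_0$.
\end{proof}

The next lemma is the reason why the two obstructions do not add up. Only $Q^{o(1)}$ candidates can reach the comparison \eqref{crit}, and on so few candidates the noise is negligible.

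\begin{lem}\label{few}
Let $(T,f)\in\Theta(Q,\lambda\delta)$. Let $\mathcal S$ be the set of $\tau\le Q$ such that $\mu(\Psi_{\tau,T})\le4B$ and $\mu(\Phi_{\tau,p})\ge\gamma/2$ for every prime $p\mid\tau$. Then $\mathcal S$ contains no proper multiple of $T$, and at most $C$ of its elements do not divide $T$. In particular $\#\mathcal S\le Q^{o(1)}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{few}]
Let $\tau\in\mathcal S$ with $\tau\nmid T$, let $d=\gcd(\tau,T)$, and choose a prime $p\mid\tau$ such that $d$ divides $\tau/p$. For $j$ modulo $T$, let $A_j$ be the arc of radius $Kk/N$ centred at $j/T$. These arcs are disjoint. Call $j$ close if $|i/\tau-j/T|\le2Kk/N$ for some integer $i$. By \eqref{R2}, with $C_2=K/x_0$, this implies
\begin{equation}\label{close}
|iT-j\tau|\le C_2\,\tau T/Q^2\le C_2 .
\end{equation}

By Lemma \ref{spec}, the set $E=\{x_{\tau,p}\le1,\ x_T\le K\}$ has $\mu(E)\ge\gamma/2-K^{-2\rho}\ge\gamma/4$. The fractions $i/\tau$ with $p\nmid i$ are not in $\frac1T\Z$. So $E$ is covered by arcs $A_j$ for which $j$ is close and \eqref{close} holds with $iT-j\tau\ne0$. As $E$ is not empty and $d$ divides $iT-j\tau$, we deduce that $d\le C_2$ and $T\ge Q/C_2$. In particular $d\neq T$, so $\tau$ is not a multiple of $T$.

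By \eqref{close} there are at most $d(2C_2+1)\le C$ close indices. Hence, for a constant $c_0>0$, there is an index $j$ such that
\begin{equation}\label{congr}
\mu(A_j)\ge c_0\qquad\text{and}\qquad j\tau\equiv l\ [T]\quad\text{for some integer }l\text{ with }0<|l|\le C_2 .
\end{equation}
On the arcs whose index is not close, $\Psi_{\tau,T}\ge1$, so their total mass is at most $4B$. Therefore the set $\{j:\mu(A_j)\ge c_0\}$, which does not depend on $\tau$, has at most $C$ elements. For given $(j,l)$, the congruence in \eqref{congr} has at most $|l|$ solutions modulo $T$, and $\tau\le Q\le C_2T$. This leaves at most $C$ values of $\tau$. The last assertion follows because an integer $T\le Q$ has at most $Q^{o(1)}$ divisors.
\end{proof}

We now turn to the stochastic part. Freedman's inequality \cite{fre} implies that, for martingale differences with $|y_t|\le A$,
\begin{equation}\label{freed}
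\P\Big(\Big|\sum_ty_t\Big|>\sqrt{2Vx}+Ax,\ \ \sum_t\E(y_t^2|\F_{t-1})\le V\Big)\le2e^{-x}.
\end{equation}
We write $\ell_N$ for a power of $\log N$ which may change from line to line. Suppose that $(y_t)_{t\le N}$ is adapted, $|y_t|\le A$, and that for some lag $1\le j\le m$ we have $\E(y_t|\F_{t-j})=0$ and $\sum_t\E(y_t^2|\F_{t-j})\le V$. Splitting the dates into classes modulo $j$ in \eqref{freed}, we get
\begin{equation}\label{lagged}
\Big|\sum_ty_t\Big|\le\ell_N(\sqrt V+A)\qquad\text{with probability at least }1-N^{-10}.
\end{equation}

The proof of the next lemma uses the commutation of two filters, a device familiar in structural adaptation \cite{gl}.

\begin{lem}\label{pilot}
With probability tending to one, $|\bar a^{(n)}_t-a_t|\le C\eps$ for all $n_0\le n\le N$ and all $t\le(n+2D)\wedge N$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{pilot}]
Given $\F_{t-1}$, the variable $\omega_tX_t/X_{t-1}$ has mean $\omega_ta_t$ and second moment at most $1+\sigma^2\log^2N$. Clipping moves its mean by at most $CM^{-1/2}\log^2N$. There are at most $N^2$ progressions, so by \eqref{freed} the true sequence satisfies \eqref{fit} for all $n$, with probability tending to one.

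As the noise has no atom, $\P(\omega_t=0|\F_{t-2})\le\sup_x\P(|\xi_1-x|\le1/\log N)\to0$ for $t\ge2$. By Azuma's inequality and $M\ge N^c$, there is $\pi_N\to0$ such that, with probability tending to one, $\omega_t=0$ on a proportion at most $\pi_N$ of each $M$-term progression.

We work on these two events. Let $\tau$ be the type of $\bar a^{(n)}$, $y=\bar a^{(n)}-a$ and $y^*=\max_{t\le n}|y_t|$. The average of $y$ over any $M$-term progression in $[1,n]$ is at most $2\eps+\pi_Ny^*$ in absolute value. Set
\[
\mathsf A_\tau=1-\frac1M\sum_{i=1}^M(1-\mathsf S^{i\tau})^r .
\]
This operator is a combination of averages over $M$-term progressions, with total absolute weight less than $2^r$, and it looks at most $rD$ dates backwards. Both $(1-\mathsf A_T)a$ and $(1-\mathsf A_\tau)\bar a^{(n)}$ are $O(\eps)$. Since the operators commute, the first term in
\[
y=(1-\mathsf A_T)(1-\mathsf A_\tau)y+\mathsf A_Ty+(1-\mathsf A_T)\mathsf A_\tau y
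\]
is $O(\eps)$. As $D=o(N)$, we obtain $|y_t|\le C\eps+C\pi_Ny^*$ for $n/2<t\le n$. The same holds for $t\le n/2$, with $\mathsf S^{-1}$ in place of $\mathsf S$. Thus $y^*\le C\eps$.

For $n<t\le n+2D$, choose $j\in T\Z$ and $j'\in\tau\Z$ in $[2D,3D]$. The relation $(1-\mathsf S^j)^r(1-\mathsf S^{j'})^ry_t=O(\eps)$ expresses $y_t$ through values of $y$ on $[1,n]$, up to $O(\eps)$.
\end{proof}

Each of our test functions $\Phi$ is even and non-negative, and satisfies $\int\Phi\le C\varkappa$ and $\|\Phi^{(j)}\|_\infty\le C_j'(N/k)^j$ for all $j\ge0$. Put
\[
\mathcal V(\Phi)=\frac{2\rho+1}{4\rho+1}\cdot\frac1\varkappa\int_0^1\Phi^2 .
\]
By \eqref{w0} and the definitions, $\mathcal V(\Phi_{\tau,p})\le\theta^2$ and $\mathcal V(\Psi_{\tau,\tau'})\le4K^{4\rho+1}$.

\begin{lem}\label{energy}
Fix $\beta\in(0,2]$. Consider a deterministic family, which may depend on $(T,f)$, of at most $Q^\beta$ of the functions $\Phi_{\tau,p}$ and $\Psi_{\tau,\tau'}$. Under the assumptions of Theorem \ref{upper}, with probability tending to one, every $\Phi$ in this family satisfies
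\[
|\widehat\mu(\Phi)-\mu(\Phi)|\le(1+\eta)^2\sqrt{\beta\,\mathcal V(\Phi)}+o(1)\big(1+\mu(\Phi)\big).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{energy}]
{\bf 1/ Reductions.} The functions whose means enter \eqref{score} are bounded and Lipschitz. Moreover $\sum_{t\le n_0}|X_t|\le(1-\alpha)^{-1}\sum_{t\le n_0}|\xi_t|$ and $\eps\sqrt N\to\infty$. By Lemma \ref{pilot}, for each fixed pair the empirical moments are within $C\eps$ of the true ones, with probability tending to one. Since $J\ge J_0$, there is a first pair for which \eqref{score} is positive, and this pair is selected with probability tending to one. Its normalised version satisfies
\[
\E\psi_0(\xi_1)=\E\varphi_0(\xi_1)=0,\qquad\E\psi_0'(\xi_1)=\E\xi_1\varphi_0(\xi_1)=1,\qquad v:=\E\psi_0^2(\xi_1)\,\E\varphi_0^2(\xi_1)\le\frac{1+\eta}{J_0}.
\]

After a modification on an event of $\F_{n_0}$ of vanishing probability, we may assume that $\widetilde\psi$ and $\widetilde\varphi$ are always affine functions of $\psi_0$ and $\varphi_0$, with slopes $1+O(\eps)$ and intercepts $O(\eps)$. By clipping, we may also assume that $d_t=a_t-\widetilde a_t$ always satisfies $|d_t|\le C\eps$. It is $\F_{t-2D}$-measurable, and
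\[
R_t=\widetilde\psi(\xi_t+d_tX_{t-1})\,\widetilde\varphi(\xi_{t-1}+d_{t-1}X_{t-2}).
\]
In this formula, delete from the moving average expansions of $X_{t-1}$ and $X_{t-2}$ the innovations of dates at most $t-m$. On the event $\max_t|\xi_t|\le N$, this changes $R_t$ by $O(N\alpha^m)$, which is smaller than any power of $1/N$. We keep the same notation for the truncated variables. Only dates with $t/N\in U'$ matter.

\medskip
\noindent{\bf 2/ The bias is of second order.} Now $\bar d_t=\E(R_t|\F_{t-m})$ is $\F_{t-2D}$-measurable. By Taylor's formula,
\[
\E\big(\widetilde\psi(\xi_t+d_tX_{t-1})\,|\,\F_{t-1}\big)=\iota+d_tX_{t-1}+O\big(\eps^2(1+X_{t-1}^2)\big),
\]
where $\iota=O(\eps)$ is $\F_{n_0}$-measurable. The second factor of $R_t$ is bounded and equals $\varphi_0(\xi_{t-1})+O(\eps(1+|X_{t-2}|))$. The truncated variables are independent of $\F_{t-m}$ and have bounded second moments, and $\E X_{t-1}\varphi_0(\xi_{t-1})=1$. Hence $b_t=\bar d_t-d_t=O(\eps^2)$. With $Z_t=R_t-\bar d_t$, we have
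\[
Y=a+b+Z,\qquad R=\bar d+Z,\qquad Z=Z^0+Z^1,\qquad\text{where }Z_t^0=\psi_0(\xi_t)\varphi_0(\xi_{t-1}).
\]
Both $Z^0_t$ and $Z_t^1$ are bounded and centred given $\F_{t-m}$, and $\E((Z_t^1)^2|\F_{t-m})\le C\eps^2$.

The matrix $H$ is positive semi-definite, with $\|H\|\le C$, $|H_{st}|\le C\varkappa$ and $\sum_sH_{st}^2\le C\varkappa$. Write $H=H'+G+G^\top$, where $H'$ keeps the entries with $|s-t|<m$, and $G_{ts}=H_{ts}\mathbf 1\{s\le t-m\}$. Then
\begin{equation}\label{expand}
N\delta^2\,\widehat\mu(\Phi)=(a+b)^\top H(a+b)-\bar d^\top H'\bar d+2Z^\top(Ha+Hb-H'\bar d)+2Z^\top GZ .
\end{equation}
We have $a^\top Ha=N\delta^2\mu(\Phi)$, $b^\top Hb\le CN\eps^4$ and $|\bar d^\top H'\bar d|\le CNm\varkappa\eps^2$. By \eqref{orders}, the first two terms of \eqref{expand} together equal $N\delta^2[\mu(\Phi)+o(1)(1+\mu(\Phi))]$.

\medskip
\noindent{\bf 3/ The linear term.} By Jackson's theorem, for every $j$, the function $\Phi$ is uniformly within $O((N/(kD))^j)=O(k^{-(1-\vartheta)j})$ of an even trigonometric polynomial of degree at most $D$. Let $H^\flat$ be the matrix associated with this polynomial. For $j$ large enough, $\|H-H^\flat\|=o(\delta^2)$, so we may replace $Hb$ by $H^\flat b$ in \eqref{expand}.

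Because of the delay of the pilot, the vector $y=Ha+H^\flat b-H'\bar d$ has $\F_{t-m}$-measurable coordinates $y_t$. It also satisfies $\sum y_t^2\le CN\delta^2(1+\mu(\Phi))$. The Azuma--Hoeffding inequality with predictable bounds, applied on each class modulo $m$, gives
\[
|Z^\top y|\le\ell_N\sqrt{N\delta^2(1+\mu(\Phi))}=o(N\delta^2)\big(1+\mu(\Phi)\big)
\]
with probability at least $1-N^{-10}$.

\medskip
\noindent{\bf 4/ The quadratic term.} By \eqref{lagged}, with probability $1-O(N^{-9})$, for all $t$,
\begin{equation}\label{inner}
|(GZ^0)_t|\le\ell_N\sqrt\varkappa,\qquad|(GZ^1)_t|\le\ell_N(\eps+\sqrt\varkappa)\sqrt\varkappa .
\end{equation}
These variables are $\F_{t-m}$-measurable. We can therefore replace them by $0$ when the bounds fail, and apply \eqref{lagged} again. This gives
\[
\big|Z^\top GZ-(Z^0)^\top GZ^0\big|\le\ell_N(\eps+\sqrt\varkappa)\sqrt{N\varkappa}+\ell_N .
\]
The ratio $\varrho=\sqrt{N\varkappa}/(N\delta^2)$ is bounded, and it is at most $N^{-1/2}\delta^{-2}$. Hence $\eps\varrho\le C\delta^{1/2}\varrho^{1/4}\le CN^{-1/8}$. By \eqref{orders}, the last display is $o(N\delta^2)$.

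It remains to study the martingale $2\sum_tZ^0_t(GZ^0)_t$. After the truncation \eqref{inner} its increments are at most $\ell_N$. Its predictable variance is $4\E\psi_0^2(\xi_1)\sum_t\varphi_0^2(\xi_{t-1})(GZ^0)_t^2$. By \eqref{lagged}, this equals
\[
4v\,(Z^0)^\top PZ^0+O(\ell_N\sqrt N\varkappa),\qquad P=G^\top G .
\]
Up to multiplication by the taper, $G$ is a Toeplitz matrix whose symbol is a partial Fourier sum of $\Phi$. Thus $\|G\|\le C\log N$. It follows that $|P_{st}|\le C\varkappa$ and $\sum_sP_{st}^2\le\|P\|P_{tt}\le\ell_N\varkappa$. Apply \eqref{lagged} to the diagonal of $P$, and twice with lag $1$, as above, to its off-diagonal part. We obtain
\[
(Z^0)^\top PZ^0=v\tr P+O(\ell_N\sqrt{N\varkappa}),\qquad\text{where }\tr P\le\tfrac12(N|U'|+1)\int\Phi^2 .
\]
So, with probability $1-O(N^{-9})$, the predictable variance is at most $V=2v^2N|U'|\int\Phi^2+\ell_NN\delta^2$. Now use \eqref{freed} with $x=(1+\eta)\beta\log Q$. By \eqref{R1} and \eqref{orders},
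\[
\frac{\sqrt{2Vx}+\ell_Nx}{N\delta^2}\le(1+\eta)^2\Big(\frac{4\beta|U|\log Q}{J_0^2N\delta^4}\int\Phi^2\Big)^{1/2}+o(1)\le(1+\eta)^2\sqrt{\beta\,\mathcal V(\Phi)}+o(1).
\]
Summed over the family, the exceptional probabilities of parts 3/ and 4/ are at most $2Q^{-\eta\beta}+O(N^{-8})$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We apply Lemma \ref{energy} to four families. All statements hold with probability tending to one.
\begin{enumerate}
\item There are at most $Q\log_2Q\le Q^{1+\eta}$ functions $\Phi_{\tau,p}$. For them the first term of the bound is at most $(1+\eta)^3\theta\le\theta+\gamma/4$. So $\widehat\mu(\Phi_{\tau,p})\ge\theta+\gamma$ implies $\mu(\Phi_{\tau,p})\ge\gamma/2$.
\item There are $Q^2$ functions $\Psi_{\tau,\tau'}$. For them the first term is at most $(1+\eta)^2(8K^{4\rho+1})^{1/2}\le B$. So $\widehat\mu(\Psi_{\tau,T})\le2B$ implies $\mu(\Psi_{\tau,T})\le4B$, and therefore $\widehat{\mathcal S}\subset\mathcal S$. By Lemma \ref{sep}, we also have $\widehat\mu(\Psi_{T,\tau'})\le2B$ for all $\tau'$.
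\item There are at most $\log_2Q$ functions $\Phi_{T,p}$, so for them $\beta$ can be arbitrarily small. By Lemma \ref{sep}, $\widehat\mu(\Phi_{T,p})\ge\theta+\gamma$ for all primes $p\mid T$. Hence $T\in\widehat{\mathcal S}$.
\item By Lemma \ref{few}, $\beta$ can also be arbitrarily small for the functions $\Psi_{\tau,\tau'}$ with $\tau,\tau'\in\mathcal S$. By Lemma \ref{sep}, the criterion \eqref{crit} at $\tau=T$ is then smaller than $(1+\gamma)x_0^{2\rho}$. Any other $\tau\in\widehat{\mathcal S}$ is not a multiple of $T$. Since $\lambda^2=1+2\gamma$, its criterion is at least $\widehat\mu(\Psi_{\tau,T})>(1+\gamma)x_0^{2\rho}$.
\end{enumerate}
Therefore $\widehat T=T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Along the values of $N$ for which $\delta_N(J)=\delta_N^{\rm alias}$, Proposition \ref{ident} gives two parameters with different periods and the same law, hence the bound $1/2$. From now on $\delta=\delta_N^{\rm noise}(J)\ge\delta_N^{\rm alias}$, and $k$ is given by \eqref{scale}. Then \eqref{R1} is an equality with $J_0=J$, the relations \eqref{orders} hold, and $k\ge N^c$. We prove that the minimax error probability tends to $1$.

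\medskip
\noindent{\bf 1/ The prior.} Let $q=w_0/\int w_0$ and $\lambda<\lambda'<1$. Take an integer $\Lambda$, a $\mathcal C^\infty$ function $0\le\chi_0\le1$ with compact support in $(0,1)$, and independent symmetric signs $\epsilon_j,\epsilon_j'$. Set
\[
\zeta(x)=\lambda'\chi_0\Big(\frac x\Lambda\Big)\sum_{j=1}^\Lambda\sqrt{\frac{2q(j/\Lambda)}\Lambda}\,\Big(\epsilon_j\cos\frac{2\pi jx}\Lambda+\epsilon_j'\sin\frac{2\pi jx}\Lambda\Big),\qquad\Gamma(x,y)=\E\zeta(x)\zeta(y).
\]
Then $\E|\widehat\zeta(x)|^2=\lambda'^2\Lambda\sum_{0<|j|\le\Lambda}q(j/\Lambda)|\widehat\chi_0(\Lambda x-j)|^2$ and $\iint\Gamma^2\le2\lambda'^4\sum_{j=1}^\Lambda q(j/\Lambda)^2$. By \eqref{w0} and the convergence of Riemann sums, we can fix $\chi_0$ with $\int\chi_0^2$ close to $1$, and then $\Lambda$ large, such that
\begin{equation}\label{prior}
\frac1\Lambda\E\int\zeta^2>\lambda^2,\qquad\frac1\Lambda\E\int|x|^{2\rho}|\widehat\zeta|^2<x_0^{2\rho},\qquad\frac1\Lambda\iint\Gamma^2<\int q^2=\frac{2\rho+1}{4\rho+1}.
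\end{equation}
Let $\eta>0$ be a new small constant and let $\mathcal T$ be the set of primes in $[(1-\eta)Q,Q]$. By the prime number theorem, $\#\mathcal T=Q^{1-o(1)}$. For $T\in\mathcal T$, take independent copies $\zeta_{s,i}$ of $\zeta$ and put
\[
f_s(u)=\frac\delta{\sqrt{|U|}}\sum_{i=0}^{\lfloor k|U|/\Lambda\rfloor-1}\zeta_{s,i}\big(k(u-\min U)-i\Lambda\big),\qquad1\le s\le T .
\]

We check that $(T,f)\in\Theta(Q,\lambda\delta)$ with probability tending to one. First, $|f_s|\le C\delta\le\alpha$. Next, $\Delta(T,f)^2/\delta^2$ is a sum over $i$ of independent terms of size $O(1/k)$, and its mean tends to $\Lambda^{-1}\E\int\zeta^2>\lambda^2$. Finally, the mean of $\int|2\pi x|^{2\rho}|\widehat f_s|^2$ tends to a limit smaller than $L^2$, by \eqref{scale} and \eqref{prior}. Two integrations by parts show that the terms $i$ and $i'$ of $f_s$ contribute $O(k^{-1}(1+|i-i'|)^{-2})$ to this integral. By the bounded differences inequality, it deviates from its mean by a fixed amount with probability at most $2e^{-ck}=o(1/Q)$. Since $\int f_s^2=o(1)$, we get $\max_s\|f_s\|_\rho\le L$ with probability tending to one.

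\medskip
\noindent{\bf 2/ A reference law.} Let $\P_T$ be the law of the sample under this prior. For each $t$, the law of $a_t$ is centred and does not depend on $T$, and its atoms have mass at least $4^{-\Lambda}$. Let $\bar\P$ be the law of the Markov chain with transition densities
\[
\bar g_t(x,y)=\E\,g(y-a_tx).
\]
For each atom $a$, the ratio $l_t(a;x,y)=g(y-ax)/\bar g_t(x,y)$ is at most $4^\Lambda$. This bound is what allows us to work without further conditions on $g$.

The indices $i$ split the dates into blocks of $n\sim N\Lambda/k$ consecutive dates. We have $a_t=0$ outside the blocks and on an initial fraction of each block. Hence $\mathcal L_T=d\P_T/d\bar\P$ is a product over the blocks $\mathcal I$ of factors $\mathcal L_{\mathcal I}$, which are independent under $\bar\P$. Put
\[
v_{\mathcal I}=\frac{J^2}2\sum_{t,t'\in\mathcal I}\Cov(a_t,a_{t'})^2=(1+o(1))\,\frac{J^2N^2\delta^4}{2|U|^2k^2T}\iint\Gamma^2 .
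\]
The second equality holds because the mesh $kT/N\le\varkappa$ of the Riemann sums tends to $0$. Thus $v_{\mathcal I}\asymp n^2\delta^4/T\asymp k^{-1}\log Q\to0$. By \eqref{prior} and the equality in \eqref{R1}, for $\eta$ small enough,
\begin{equation}\label{total}
\sum_{\mathcal I}v_{\mathcal I}\le2(1-\eta)\log Q .
\end{equation}
In parts 3/ and 4/ we prove that
\begin{equation}\label{mom}
\bar\E\,\mathcal L_{\mathcal I}^{\,j}=1+\binom j2v_{\mathcal I}+o(v_{\mathcal I}),\qquad j=2,3,4 .
\end{equation}

\medskip
\noindent{\bf 3/ One transition.} Take $j$ independent copies $a^1,\ldots,a^j$ of the coefficients on the block. Write $l^i=l_t(a_t^i;x,y)$, and define
\[
\mathsf M_t(x,y)=\bar g_t(x,y)\prod_{i=1}^jl^i,\qquad\kappa_t(x)=\int\mathsf M_t(x,y)\,dy-1=\sum_{A\subset\{1,\ldots,j\},\ \#A\ge2}\int\bar g_t\prod_{i\in A}(l^i-1)\,dy .
\]
For each $x$, the mean of $\kappa_t(x)$ over the prior is $0$. Write $g_a=g(y-ax)$. Averaging over an independent copy $a'$ of $a_t$,
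\[
(l_t(a)-1)\sqrt{\bar g_t}=\E_{a'}\Big[\big(\sqrt{l_t(a)}+\sqrt{l_t(a')}\big)\big(\sqrt{g_a}-\sqrt{g_{a'}}\big)\Big].
\]
Since $I<\infty$, the function $\sqrt g$ has a derivative in $\mathbb L^2$, with squared norm $I/4$, which vanishes almost everywhere on $\{g=0\}$. So the left side has $\mathbb L^2(dy)$ norm at most $C\delta|x|$. For bounded $x$, the bounded ratios $l_t$ tend to $1$ in $g$-measure. The left side then equals $-2ax(\sqrt g)'+o(\delta)$ in $\mathbb L^2$, and the terms of $\kappa_t$ with $\#A\ge3$ are $o(\delta^2)$. Therefore
\begin{equation}\label{kappa}
|\kappa_t(x)|\le C\delta^2x^2,\qquad\kappa_t(x)=Ix^2\sum_{i<i'}a_t^ia_t^{i'}+o(\delta^2)\quad\text{uniformly for bounded }x .
\end{equation}
The same bounds give
\begin{equation}\label{kernel}
\mathsf M_t(x,y)\le Cg(y-a^1_tx),\qquad\int|\mathsf M_t(x,y)-g(y)|\,dy\le C\delta|x| .
\end{equation}

\medskip
\noindent{\bf 4/ One block.} Starting from the density $g$, define recursively $F_t=\varpi_{t-1}(\kappa_t)$ and the probability measures $\varpi_t=\varpi_{t-1}\mathsf M_t/(1+F_t)$. By Fubini's theorem, $\bar\E\mathcal L_{\mathcal I}^{\,j}=\E\prod_{t\in\mathcal I}(1+F_t)$, where the last expectation is over the copies.

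By \eqref{kappa}, \eqref{kernel} and induction, the $\varpi_t$ have bounded second moments and $F_t=O(\delta^2)$. By \eqref{kernel}, $\varpi_t$ is within $O(\delta)$ of $g$ in total variation. It is also dominated by $C$ times the law of $\xi_1+O(\delta)X$, with $X$ of law $\varpi_{t-1}$, so $x^2$ is asymptotically uniformly integrable under $\varpi_t$. Then \eqref{kappa} gives, uniformly,
\begin{equation}\label{Ft}
F_t=J\sum_{i<i'}a_t^ia_t^{i'}+o(\delta^2).
\end{equation}
The sum of the errors in \eqref{Ft} is too large to be bounded directly, so we show that they are essentially centred and local.

Use the norm $\|\varpi\|=\int(1+\delta x^2)\,d|\varpi|$. By \eqref{kernel},
\[
\int|\mathsf M_t(x,y)-g(y)|(1+\delta y^2)\,dy\le C\delta|x|+C\delta(1+\delta^2x^2)\le C\sqrt\delta\,(1+\delta x^2).
\]
For two probability measures with bounded second moments, $(\varpi-\varpi')\mathsf M_t=(\varpi-\varpi')(\mathsf M_t-g)$ and $|(\varpi-\varpi')(\kappa_t)|\le C\delta\|\varpi-\varpi'\|$. So each step of the recursion multiplies their distance by at most $C\sqrt\delta$. Let $F_t'$ be defined as $F_t$, with the recursion restarted from $g$ at date $t-7$. Then $|F_t-F'_t|\le C\delta^4$, and $F_t'$ depends only on the copies at dates $t-6,\ldots,t$. These dates belong to different seasons, so the corresponding coefficients are independent. As $\kappa_t(x)$ is centred, $\E F'_t=0$.

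Let $\Sigma_s$ be the sum of the $F_t'$ over the dates $t\equiv s\ [T]$ of the block, and let $\Sigma=\sum_{s=1}^T\Sigma_s$. The $\Sigma_s$ are centred, are $O(n\delta^2/T)$, and form a $6$-dependent family on $\Z/T\Z$. By \eqref{Ft} they differ by $o(n\delta^2/T)$ from the independent centred variables $J\sum_{t\equiv s}\sum_{i<i'}a_t^ia_t^{i'}$. Hence
\[
\E\Sigma^2=2\binom j2v_{\mathcal I}+o(v_{\mathcal I}).
\]
Split the seasons into a bounded number of independent families. Hoeffding's inequality then shows that $\Sigma$ is sub-Gaussian with variance proxy $Cv_{\mathcal I}$. So $\E e^\Sigma=1+\frac12\E\Sigma^2+O(v_{\mathcal I}^{3/2})$. Finally $\prod_t(1+F_t)=\exp(\Sigma+O(n\delta^4))$, and $n\delta^4=O(\varkappa v_{\mathcal I})=o(v_{\mathcal I})$. This proves \eqref{mom}.

\medskip
\noindent{\bf 5/ Conclusion.} By \eqref{mom}, the centred variable $\mathcal L_{\mathcal I}-1$ has second moment $(1+o(1))v_{\mathcal I}$, and its third and fourth moments are $o(v_{\mathcal I})$. For $y\ge0$,
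\[
y^{1+\eta}\le\sum_{i=0}^3\binom{1+\eta}i(y-1)^i+C(y-1)^4 .
\]
Multiplying over the blocks and using \eqref{total},
\[
\bar\E\,\mathcal L_T^{1+\eta}\le\exp\Big((1+o(1))\frac{\eta(1+\eta)}2\sum_{\mathcal I}v_{\mathcal I}\Big)\le Q^{\eta(1-\eta^2)+o(1)} .
\]
For any estimator $\widetilde T$, H\"older's inequality now gives
\[
\frac1{\#\mathcal T}\sum_{T\in\mathcal T}\P_T(\widetilde T=T)\le\Big(\max_{T\in\mathcal T}\bar\E\,\mathcal L_T^{1+\eta}\Big)^{\frac1{1+\eta}}(\#\mathcal T)^{-\frac\eta{1+\eta}}\le Q^{-\frac{\eta^3}{1+\eta}+o(1)}\longrightarrow0 .
\]
The priors give probability $1-o(1)$ to $\Theta(Q,\lambda\delta)$. So the smallest probability of success over this set tends to $0$, uniformly in $\widetilde T$.
\end{proof}

\end{document}
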